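# The Optimal Competitive Ratio for Online Submodular Matching with Slates under Known I.I.D. Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In online submodular bipartite matching, $T$ users arrive i.i.d. from a known distribution and are matched irrevocably to items of limited capacity. The objective is one monotone submodular function of all the matched edges. Dickerson, Sankararaman, Srinivasan and Xu proved an asymptotic competitive ratio of $(1-1/e)^2\approx0.3996$ when each user receives one item and there are $o(\sqrt T)$ items. Their application and experiments give each user a set of items, or *slate*.

We study the problem with arbitrary downward-closed families of slates. For unit capacities and every $T\ge2$, we determine the optimal competitive ratio exactly, with no limit on computation. It is the value of a one-dimensional betting game, and it tends to a constant $\gamma\in(0.4324,0.4326)$. The upper bound uses large slates, and holds for weighted coverage functions on simple graphs.

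For every capacity $B<T$, the same game determines the optimal ratio up to an additive $(B+1)/T$ when parallel edges are allowed. For explicitly listed slates, a polynomial-time algorithm comes within $(B+1)/T+\epsilon$ of the value of the game.

## 1 Introduction

Online bipartite matching models a platform that assigns scarce items, such as advertisements, to users as they arrive (Karp, Vazirani and Vazirani 1990). The usual objective is the total weight of the matches. To reward diversity as well as relevance, Dickerson et al. (2019) replaced it by a monotone submodular function of the matched edges. They called the problem Online Submodular Bipartite Matching (OSBM).

Their best guarantee is $(1-1/e)^2$. One factor pays for submodularity and the other for capacity, and their work leaves open whether both must be paid. Moreover, their recommender system shows each user $\eta$ movies and uses each movie up to $B$ times, while their theorems cover $\eta=B=1$. We allow a user to receive a set of items and ask for the best possible ratio.

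**Main model.** We have a bipartite graph $G=(U,V,E)$ between *items* $U$ and *types* $V$. Each type $v$ has a nonempty family $\mathcal F_v$ of *slates*. A slate is a set of edges at $v$ that lead to distinct items, and every subset of a slate is a slate.

There are $T$ rounds. In round $t$, a type $v_t$ is drawn independently from a known distribution $p$, and the algorithm irrevocably chooses a slate $\mathcal M_t\in\mathcal F_{v_t}$. An isolated type represents a round with no arrival. Each item may appear in at most $B$ of the chosen slates, where $1\le B<T$ is an integer. The goal is to maximize $\mathbb E[f(\mathcal M)]$, where $\mathcal M=\bigcup_t\mathcal M_t$ and $f$ is a monotone submodular function on $E$.

**Question 1.** *What is the optimal competitive ratio for OSBM with slates?*

**Special cases.** If the slates are all sets of at most $\eta$ edges in a simple graph, we obtain the experimental setting of Dickerson et al. We call it the *$\eta$-model*.

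If $f$ is linear, we obtain combinatorial auctions with i.i.d. XOS buyers. The optimal ratio there is $1-1/e$ (Ehsani et al. 2018; Esfandiari and Hajiaghayi 2026). If capacities are dropped, the model contains submodular welfare with i.i.d. items. The optimal ratio for that problem is also $1-1/e$ (Kapralov, Post and Vondrák 2013; Udwani and Wajc 2026).

These cases suggest two answers to Question 1. Multiplying the losses gives $(1-1/e)^2\approx0.3996$. Running continuous greedy for time $1-1/e$ gives $1-e^{-(1-1/e)}\approx0.4685$. The answer lies strictly between them.

**Our contributions.** Consider the following *stake game*. A player starts with budget $B$ and plays for $T$ rounds. With current budget $z$, she chooses a stake $a\in[0,\min(1,z)]$. Exactly one of three things then happens:

- with probability $a/T$, she wins the game;
- with probability $B/T$, she loses the stake;
- otherwise, nothing changes.

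Let $\gamma(T,B)$ be her optimal probability of winning. We prove the following.

1. **The exact ratio for unit capacities.** For $B=1$ and every $T\ge2$, the optimal ratio of algorithms with unlimited computation is $\gamma(T,1)$. This number always exceeds $(1-e^{-2})/2\approx0.4323$ and tends to $\gamma\in(0.4324,0.4326)$. The upper bound holds for simple graphs and weighted coverage functions.

2. **An efficient algorithm for every capacity.** For explicitly listed slates, the ratio $\gamma(T,B)-(B+1)/T-\epsilon$ is achievable in polynomial time. This covers the $\eta$-model for every fixed $\eta$. For $\eta=B=1$ and large $T$, it improves on $(1-1/e)^2$ and needs no assumption on $|U|$.

3. **Upper bounds for every capacity.** If parallel edges are allowed, no algorithm beats $\gamma(T,B)$. In the $\eta$-model with unbounded $\eta$, no algorithm beats $\gamma(T,B)$ against the relaxation used in our analysis.

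Our hard instances have large slates. We do not determine the optimal ratio against the offline optimum in the $\eta$-model, even for $\eta=1$.

**Related work.** Devanur et al. (2016) study general page configurations with adversarial arrivals and free disposal. Rubinstein and Singla (2017) and Chekuri and Livanos (2021) prove constant-factor prophet inequalities for submodular objectives when each arrival offers one element. For linear objectives and $\eta=B=1$, the optimal asymptotic ratio lies between $0.7002$ and $0.70147$ (Afshinmehr and Ashuri 2026).

Our algorithms sample from an offline solution, as do those of Feldman et al. (2009) and Dickerson et al. They use the online pivotal sampling of Naor, Srinivasan and Wajc (2025). Our hard instances build on the product partition systems of Feige (1998). Esfandiari and Hajiaghayi (2026) used a partition common to all arrivals, which only the offline optimum can find, in their bound for XOS buyers. Our use of noise and influences comes from dictatorship testing (see O'Donnell 2014).

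## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$ and $\beta=B/T$. For a set $D$ of edges and $A\subseteq U$, let $D_A$ be the set of edges of $D$ whose item lies in $A$.

**Definition 1 (Monotone submodular function).** Put $f(D\mid Y)=f(D\cup Y)-f(Y)$. The function $f$ is *monotone submodular* if $f(D\mid Y)\ge f(D\mid Y')\ge0$ whenever $Y\subseteq Y'$. We assume $f(\emptyset)=0$ and access $f$ through a value oracle.

**Example.** Mark a random set of edges, according to any distribution. The probability that $S$ contains a marked edge is a *weighted coverage function* of $S$. Such functions are monotone submodular.

**Definition 2 (Competitive ratio).** Let $\mathrm{OPT}$ be the best value attainable when all arrivals are known in advance. An algorithm is *$\rho$-competitive* on a class of instances if $\mathbb E[f(\mathcal M)]\ge\rho\,\mathbb E[\mathrm{OPT}]$ on each of them.

## 3 Challenges and Main Techniques

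**Correlated blocking.** One slate can use up, all at once, every item able to cover a given feature. A linear objective is insensitive to this correlation, but a submodular one is not. The stake game describes the worst case for one feature. The budget is the remaining capacity of its items, a win covers the feature, and a loss is a slate that consumes those items without covering it.

**Offline phase.** We compute a strategy for the stake game. We also compute distributions over slates that request each item with probability at most $\beta$ per round.

**Online phase.** Each item plays the game separately, and accepts a request with probability equal to its stake. Different items soon have different budgets. We combine their winning probabilities through the Lovász extension of the residual optimum, and show that this potential is a submartingale.

**Upper bound.** Items are points of a high-dimensional cube, and slates are slices of it. Each feature is tied to a noisy neighborhood of a point. Because of the noise, the algorithm's past choices depend only weakly on the coordinates available to the next arrival. Every feature therefore faces the stake game, up to a small error.

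## 4 Offline Phase

A *guide* is a distribution $\mu$ on pairs $(v,b)$ with $b\in\mathcal F_v$ that satisfies

$$
\sum_{b\in\mathcal F_v}\mu(v,b)=p_v\quad\forall v\in V,\qquad
\Pr_{\mu}[\,b\text{ uses }u\,]\le\beta\quad\forall u\in U. \tag{1}
$$

A *plan* is a random sequence $(v_1,O_1),\dots,(v_T,O_T)$, with arbitrary correlations, such that a uniformly chosen term is distributed according to a guide. Let $\mathrm{OPT}^+$ be the maximum of $\mathbb E[f(O)]$ over plans, where $O=\bigcup_tO_t$. This is the analogue for slates of the concave-closure bound used by Dickerson et al. The offline optimum defines a plan, so $\mathrm{OPT}^+\ge\mathbb E[\mathrm{OPT}]$.

From now on, $O$ comes from an optimal plan and $\mu^*$ is its guide. Since $f(\cdot\mid Y)$ is subadditive, all fixed $A\subseteq U$ and $Y\subseteq E$ satisfy

$$
\mathbb E_{b\sim\mu^*}f(b_A\mid Y)\ \ge\ \tfrac1T\,\mathbb E f(O_A\mid Y). \tag{2}
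$$

Let $Q_t(z)$ be the least probability of never winning the stake game, starting in round $t$ with budget $z\in[0,B]$. Then $Q_{T+1}\equiv1$ and

$$
Q_t(z)=\min_{0\le a\le\min(1,z)}\Big\{\big(1-\beta-\tfrac aT\big)Q_{t+1}(z)+\beta\,Q_{t+1}(z-a)\Big\}. \tag{3}
$$

Thus $\gamma(T,B)=1-Q_1(B)$.

**Lemma 1.** *Each $Q_t$ is nonincreasing and $1$-Lipschitz, and $0\le Q_t\le Q_{t+1}\le1$. Moreover, $\gamma(T,B)\ge1-1/e-1/(2\sqrt B)$.*

A *strategy* consists of a set $Z\subseteq[0,B]$ containing $B$, and functions $a_t:Z\to[0,1]$ with $z-a_t(z)\in Z$. It is *optimal* if $a_t(z)$ always attains the minimum in (3).

**Lemma 2.** *Let $B=1$. There is an optimal strategy on $Z=[0,\frac12]\cup\{1\}$ with $a_t(z)=z$ for $z\le\frac12$ and $a_t(1)\ge\frac12$. Furthermore, $\gamma(T,1)>(1-e^{-2})/2$ and $\gamma(T,1)=\gamma+O(1/T)$. Here $\gamma=y(1)$, where $y(0)=0$ and*

$$
y'(s)=1-2y(s)+\max_{0\le r\le1/2}\ r\left(\frac{1-e^{-(1+r)s}}{1+r}-1+y(s)\right). \tag{4}
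$$

*This constant satisfies $0.4324<\gamma<0.4326$.*

Call a strategy *regular* if both $a_t(z)$ and $z-a_t(z)$ are nondecreasing in $z$. Given a strategy, define $P_{T+1}\equiv1$ and

$$
P_t(z)=(1-\beta)\big(1-\tfrac aT\big)P_{t+1}(z)+\beta P_{t+1}(z-a),\qquad a=a_t(z). \tag{5}
$$

**Lemma 3.** *In time polynomial in $T$ and $1/\epsilon$, one can compute a regular strategy on a finite set $Z$ with $1-P_1(B)\ge\gamma(T,B)-(B+1)/T-\epsilon$.*

## 5 Online Algorithms

Items turn stakes into decisions by the online form of pivotal sampling (Srinivasan 2001; Naor, Srinivasan and Wajc 2025). We use it as follows.

**Lemma 4.** *Let a fixed sequence $a_1,a_2,\ldots,a_k\in[0,1]$ with sum at most $B$ be revealed one term at a time. An efficient randomized rule chooses $X_i\in\{0,1\}$ on seeing $a_i$, so that $\sum_iX_i\le B$ always, and $\mathbb E\,h(X)\ge\mathbb E\,h(X')$ for every submodular $h$. Here the $X_i'$ are independent Bernoulli variables with means $a_i$.*

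> **Algorithm 1: STAKE**
>
> **Offline phase.** Choose a strategy $(a_t)$ and guides $\mu_1,\dots,\mu_T$. Give each item $u$ a budget $z_u=B$ and an independent copy of the rule in Lemma 4.
>
> **Online phase.** When $v$ arrives in round $t$, draw a proposal $b$ from $\mu_t$ conditioned on $v$. For each edge of $b$, with item $u$:
> 1. Feed the stake $a_t(z_u)$ to the rule of $u$, and match the edge if the rule outputs $1$.
> 2. Subtract the stake from $z_u$, whatever the output.

The output is feasible, because slates are closed under subsets and the stakes of an item sum to at most $B$. Both theorems in this section allow parallel edges.

**An optimal algorithm for unit capacities.** With the strategy of Lemma 2, STAKE is simple. An item accepts its first proposal with probability $a_t(1)$. If it declines, it accepts the next one.

**Theorem 1.** *Let $B=1$ and $T\ge2$. With the strategy of Lemma 2 and $\mu_t=\mu^*$ for all $t$, STAKE satisfies $\mathbb E[f(\mathcal M)]\ge\gamma(T,1)\,\mathrm{OPT}^+$.*

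**An efficient algorithm for all capacities.** Computing $\mu^*$ is hard in general. We instead choose the guides greedily, in the spirit of continuous greedy (Calinescu et al. 2011), for an auxiliary *synchronized process*.

The state $(S_t,z_t)$ of this process consists of an edge set and a single budget, and starts at $(\emptyset,B)$. In round $t$, with probability $\beta$, the budget drops by $a_t(z_t)$ and nothing is added. Otherwise the budget is unchanged, a slate is drawn from $\mu_t$, and each of its edges is added independently with probability $a_t(z_t)$.

> **Algorithm 2: An efficient offline phase**
>
> Take the strategy of Lemma 3. For $t=1,\dots,T$:
> 1. Simulate the synchronized process with $\mu_1,\dots,\mu_{t-1}$, and estimate for every slate $b$ the weight $\omega_t(b)=\mathbb E\big[a_t(z_t)\,P_{t+1}(z_t)\,f(b\mid S_t)\big]$.
> 2. Let $\mu_t$ maximize the estimate of $\mathbb E_{b\sim\mu}\,\omega_t(b)$ subject to (1). This is a linear program.

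**Theorem 2.** *Let $1\le B<T$ and $\epsilon>0$. With Algorithm 2 as its offline phase, STAKE satisfies*

$$
\mathbb E[f(\mathcal M)]\ \ge\ \Big(\gamma(T,B)-\frac{B+1}{T}-\epsilon\Big)\mathrm{OPT}^+ .
$$

*Its running time is polynomial in $T$, $1/\epsilon$ and the size of the instance with all slates listed.*

## 6 Upper Bounds

**Theorem 3.** *Fix $1\le B<T$ and $\zeta>0$. In each case below, there is an instance with a weighted coverage objective, and with $Tp_v\le1$ for all $v$, on which every online algorithm has $\mathbb E[f(\mathcal M)]\le\gamma(T,B)+\zeta$.*

- *(a) $B=1$, the graph is simple, and $\mathbb E[\mathrm{OPT}]\ge1-\zeta$.*
- *(b) $B$ is arbitrary, the graph has parallel edges, and $\mathbb E[\mathrm{OPT}]\ge1-\zeta$.*
- *(c) $B$ is arbitrary, the instance is in the $\eta$-model for some large $\eta$, and $\mathrm{OPT}^+\ge1-\zeta$.*

Together, Theorems 1–3 answer Question 1.

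**Corollary 1.** *For unit capacities and every $T\ge2$, the optimal competitive ratio for OSBM with slates is $\gamma(T,1)$. For capacity $B<T$, with parallel edges allowed, it lies between $\gamma(T,B)-(B+1)/T$ and $\gamma(T,B)$.*

## 7 Conclusion

With general slates, the combined cost of capacity and submodularity is given by a betting game with one state variable. The description is exact for unit capacities. For every fixed capacity, with parallel edges allowed, it becomes exact as $T$ grows. Two questions remain open: the optimal ratio for a fixed slate size $\eta$, and the best polynomial-time ratio when large slates are given implicitly.

## References

- Afshinmehr, M., and Ashuri, A. 2026. (Almost) tight bounds for weighted online stochastic matching. arXiv:2612.35387.
- Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*
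- Chekuri, C., and Livanos, V. 2021. On submodular prophet inequalities and correlation gap. arXiv:2107.03662.
- Devanur, N. R.; Huang, Z.; Korula, N.; Mirrokni, V.; and Yan, Q. 2016. Whole-page optimization and submodular welfare maximization with online bidders. *ACM Trans. Econ. Comput.*
- Dickerson, J. P.; Sankararaman, K. A.; Srinivasan, A.; and Xu, P. 2019. Balancing relevance and diversity in online bipartite matching via submodularity. *AAAI*. arXiv:1811.05100.
- Ehsani, S.; Hajiaghayi, M.; Kesselheim, T.; and Singla, S. 2018. Prophet secretary for combinatorial auctions and matroids. *SODA*.
- Esfandiari, H., and Hajiaghayi, M. 2026. Prophet secretary for matroids and XOS valuations: A separation at $1-1/e$ and a 0.6767 guarantee for i.i.d. weights. arXiv:2611.06891.
- Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. *J. ACM*.
- Feldman, J.; Mehta, A.; Mirrokni, V.; and Muthukrishnan, S. 2009. Online stochastic matching: Beating $1-1/e$. *FOCS*.
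- Kapralov, M.; Post, I.; and Vondrák, J. 2013. Online submodular welfare maximization: Greedy is optimal. *SODA*.
- Karp, R. M.; Vazirani, U. V.; and Vazirani, V. V. 1990. An optimal algorithm for on-line bipartite matching. *STOC*.
- Lovász, L. 1983. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.
- Naor, J.; Srinivasan, A.; and Wajc, D. 2025. Online dependent rounding schemes for bipartite matchings, with applications. *SODA*. arXiv:2301.08680.
- O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
- Rubinstein, A., and Singla, S. 2017. Combinatorial prophet inequalities. *SODA*.
- Srinivasan, A. 2001. Distributions on level-sets with applications to approximation algorithms. *FOCS*.
- Udwani, R., and Wajc, D. 2026. As cited in Esfandiari and Hajiaghayi (2026), Section 1.3.

## Supplementary Materials

### A.1 Proof of Lemma 1

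The coefficients in (3) are nonnegative because $B+1\le T$, and they sum to at most $1$. The stake $a=0$ gives $Q_t\le Q_{t+1}$. Monotonicity in $z$ follows by induction, since a feasible stake stays feasible when $z$ grows.

Suppose $Q_{t+1}$ is $\lambda$-Lipschitz, and let $a$ be optimal at $z$. At the budget $z-d$, use the stake $a'=\min(a,z-d)$. Then $0\le a-a'\le d$, and $z-d-a'$ lies in $[z-a-d,\,z-a]$. Hence $Q_t(z-d)\le Q_t(z)+(\lambda+1/T)d$. By induction, $Q_t$ is Lipschitz with constant $(T+1-t)/T\le1$.

For the last claim, stake $1$ while the budget lasts. Label each round independently as a win with probability $1/T$ or a loss with probability $\beta$. The player fails only if no round is a win, or if some win comes after the $B$-th loss. The first event has probability at most $1/e$.

Let $N$ be the number of losses, which has mean $B$ and variance at most $B$. The second event has probability at most

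$$
\sum_t\frac1T\Pr[\text{at least }B\text{ losses before round }t]=\frac{\mathbb E(N-B)^+}{B}=\frac{\mathbb E|N-B|}{2B}\le\frac1{2\sqrt B}.\qquad\square
$$

### A.2 Proof of Lemma 2

Let $\delta=1/T$, and let $W_k=1-Q_{T+1-k}$ be the winning probability with $k$ rounds left. Writing $r=z-a$, recursion (3) becomes

$$
\begin{aligned}
W_{k+1}(z)&=\max_{0\le a\le z}\big\{a\delta+(1-\delta-a\delta)W_k(z)+\delta W_k(z-a)\big\}\\
&=\big(1-(1+z)\delta\big)W_k(z)+\delta z+\delta\max_{0\le r\le z}\big[W_k(r)-r(1-W_k(z))\big].
\end{aligned}\tag{6}
$$

Induction on the first line gives

$$
W_k(z)\le\big(1-(1-\delta)^k\big)z,\qquad W_k(\kappa z)\ge\kappa W_k(z)\quad(0\le\kappa\le1). \tag{7}
$$

For the first inequality, drop the term $-a\delta W_k(z)$ and use $a+W_k(z-a)\le z$. For the second, scale the optimal stake by $\kappa$.

**Small budgets.** Let $k\le T-1$. Since $(1-\delta)^{T-1}\ge1/e$, we have $W_k(r)\le0.633\,r$. For $z\le\frac12$, this gives $1-W_k(z)\ge0.68$, so $r=0$ is optimal in (6). It follows that

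$$
W_k(z)=\frac z{1+z}\Big(1-\big(1-(1+z)\delta\big)^k\Big)\qquad(z\le\tfrac12). \tag{8}
$$

**Full budget.** Put $y_k=W_k(1)$, so that

$$
y_{k+1}=(1-2\delta)y_k+\delta+\delta\max_{0\le r\le1}\big[W_k(r)-r(1-y_k)\big]. \tag{9}
$$

We show that for $k\le T-1$, some $r\le\frac12$ attains the maximum. If $T=2$, then (7) gives $W_k(r)\le r/2\le r(1-y_k)$, so $r=0$ does.

Let $T\ge3$. The inequality $-\ln(1-x)\le x/\sqrt{1-x}$ gives $(1-1.5\delta)^{T-1}\ge e^{-1.5}$. By (7) and (8), every $r\ge\frac12$ therefore satisfies

$$
W_k(r)\le2r\,W_k(\tfrac12)\le\frac{1-e^{-1.5}}{1.5}\,r\le0.518\,r .
$$

So whenever $y_k\le0.482$, the bracket in (9) is nonpositive for $r\ge\frac12$. For $r\le\frac12$, it is then at most $(0.633-0.518)/2<0.058$. Induction on $k\le T-1$ now yields

$$
y_k\le0.529\big(1-(1-2\delta)^k\big)\le0.529\cdot\tfrac89<0.482 .
$$

Here we used that $(1-2/T)^{T-1}$ increases with $T$ and equals $1/9$ at $T=3$. This proves the claim about the strategy. Taking $r=0$ in (9) also gives

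$$
\gamma(T,1)=y_T\ge\tfrac12\big(1-(1-2\delta)^T\big)>\tfrac12(1-e^{-2}).
$$

**The limit.** Restrict (9) to $r\le\frac12$ and substitute (8). The result is Euler's scheme for (4) with step $\delta$, up to an error of $O(\delta^2)$ per step. The right side of (4) is Lipschitz in $(s,y)$, so $y_T=y(1)+O(\delta)$.

**The value of $\gamma$.** Put $d(s)=y(s)-\frac12(1-e^{-2s})$ and $\Delta(s)=1-\frac12(1+e^{-s})^2$. Then $d(0)=0$ and

$$
d'=-2d+\max_{0\le r\le1/2}r\Big(\Delta+d-\int_0^se^{-x}(1-e^{-rx})\,dx\Big).
$$

In particular, $d\ge0$. The function $\Delta$ is increasing and vanishes at $s_0=\ln(1+\sqrt2)$. By uniqueness of solutions, $d=0$ on $[0,s_0]$.

For $s\in[s_0,1]$, we have $0.78\,rx\le1-e^{-rx}\le rx$ in the integral, and $0.22\le\int_0^sxe^{-x}dx\le0.265$. So the integral lies between $0.17r$ and $0.265r$. Taking $r=\Delta/0.53$ for the lower bound, and using $rd\le d/2$ for the upper bound, we get

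$$
-2d+\frac{\Delta^2}{1.06}\ \le\ d'\ \le\ \frac{\Delta^2}{0.68}.
$$

On this interval $0.503\le\Delta'\le0.586$, and $\Delta(1)=0.06445\ldots$. Substituting $\Delta$ as the variable of integration gives

$$
1.5\cdot10^{-4}\le\int_{s_0}^1\Delta^2\,ds\le1.8\cdot10^{-4}.
$$

Since $e^{-2(1-s_0)}>0.78$, we obtain $1.1\cdot10^{-4}\le d(1)\le2.65\cdot10^{-4}$. Adding $\frac12(1-e^{-2})=0.432332\ldots$ completes the proof. $\square$

### A.3 Proof of Lemma 3

We first smooth the game. Let $R_{T+1}\equiv1$ and $R_t(z)=\min_{0\le a\le\min(1,z)}J_t(z,a)$, where

$$
J_t(z,a)=(1-\beta)e^{-a/T}R_{t+1}(z)+\beta R_{t+1}(z-a).
$$

As in Lemma 1, each $R_t$ takes values in $(0,1]$, is nonincreasing, and is $1$-Lipschitz. Since $(1-\beta)e^{-a/T}\le1-\beta-a/T+(B+1)/T^2$, induction gives

$$
R_1(B)\le Q_1(B)+(B+1)/T. \tag{10}
$$

Each $R_t$ is also log-convex. Indeed, if $R_{t+1}$ is, then $J_t$ is a sum of jointly log-convex functions on a convex domain. Sums and partial minimization preserve log-convexity.

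**Regularity.** Let $a_t(z)$ be the largest minimizer, and write $R=R_{t+1}$. For feasible stakes $a<a'$,

$$
\frac{J_t(z,a')-J_t(z,a)}{R(z)}=(1-\beta)\big(e^{-a'/T}-e^{-a/T}\big)+\beta\,\frac{R(z-a)}{R(z)}\left(\frac{R(z-a')}{R(z-a)}-1\right).
$$

The last two factors are nonnegative. By log-convexity, they are nonincreasing in $z$. So if $a'$ is at least as good as $a$ at $z$, it remains so at larger budgets. Hence $a_t$ is nondecreasing.

Next, $z-a_t(z)$ is the smallest minimizer over $r\in[\max(0,z-1),z]$ of

$$
(1-\beta)\,e^{r/T}\cdot e^{-z/T}R(z)+\beta R(r).
$$

Suppose budgets $z<z'$ had smallest minimizers $r>r'$. Then both $r$ and $r'$ are feasible at both budgets, and $r$ is strictly better than $r'$ at $z$. Since $e^{-z/T}R(z)$ decreases in $z$, it is also strictly better at $z'$, a contradiction. So the strategy is regular.

**Computation.** Let $Z$ be the set of multiples of $1/m$ in $[0,B]$. A stake rule on $Z$ is regular exactly when it starts at $0$, stays at most $1$, and has increments in $\{0,1/m\}$. Rounding $a_t$ down to a multiple of $1/m$ gives such a rule. Its excess $J_t(z,a)-R_t(z)$ is at most $1/m$ everywhere on $Z$.

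Dynamic programming on the grid computes all values of $R_t$ and $J_t$ to within $O(T/m)$. For each $t$, a bottleneck-path computation over the pairs $(z,a)$ finds a regular rule whose largest estimated excess is smallest. Its true excess is $O(T/m)$.

Since $1-a/T\le e^{-a/T}$, these rules satisfy $P_1(B)\le R_1(B)+O(T^2/m)$. Choose $m$ of order $T^2/\epsilon$ and apply (10). $\square$

### A.4 Proof of Lemma 4

Append the numbers $a_i$ to a vector one at a time. Whenever two coordinates $i,j$ are fractional, move along $\pm(\mathbf 1_i-\mathbf 1_j)$ until one becomes integral, choosing the sign so that the mean is preserved. At the end, round the remaining fractional coordinate, if any, again preserving its mean. Call the result $X$.

We have $\sum_iX_i\le\lceil\sum_ia_i\rceil\le B$. The multilinear extension of a submodular $h$ is convex along $\mathbf 1_i-\mathbf 1_j$ and linear in each coordinate. Hence $\mathbb E\,h(X)\ge\mathbb E\,h(X')$.

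After step $i$, at most one of the first $i$ coordinates is undecided, and it ends at $1$ with probability equal to its current value. So the law of $(X_1,\dots,X_i)$ depends only on $a_1,\dots,a_i$, and we can draw $X_i$ online from its conditional law. Later steps do not depend on which coordinate is undecided. That law is therefore an explicit function of $a_i$, $\sum_{j<i}a_j$ and $\sum_{j<i}X_j$. $\square$

**The independent process.** Modify STAKE so that each proposed edge is kept independently with probability equal to its stake, ignoring capacities. The stakes are determined by the proposals. Given the proposals, the objective is a submodular function of the accepted pairs (edge, round).

Applying Lemma 4 to one item at a time shows that the expected value of STAKE is at least that of this *independent process*. We analyze the independent process in the next two proofs.

### A.5 Proof of Theorem 1

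We use only that the strategy is optimal and that each $a_t$ is nondecreasing. For an edge set $S$ and $A\subseteq U$, let

$$
g_S(A)=\mathbb E\,f(S\cup O_A),
$$

where $O$ is independent of the process. The function $g_S$ is monotone and submodular in $A$. For a vector $z$ of budgets, define

$$
\Phi_t(S,z)=\int_0^1g_S\big(\{u:1-Q_t(z_u)\ge\theta\}\big)\,d\theta .
$$

Initially $\Phi_1=\gamma(T,B)\,\mathrm{OPT}^+$, and at the end $\Phi_{T+1}(S,z)=f(S)$. It suffices to show that $\Phi$ does not decrease in expectation.

Fix the state $(S,z)$ before round $t$. Put $a_u=a_t(z_u)$ and $w_u=1-Q_{t+1}(z_u)$. Order the items by nonincreasing $z_u$, and let $m_u\ge0$ be the marginal value of $u$ for $g_S$ in this order.

The sets $A_\theta=\{u:w_u\ge\theta\}$ and $C_\alpha=\{u:a_u\ge\alpha\}$ are prefixes of the order. So are the sets in the definition of $\Phi_t$. By Lemma 5 below,

$$
\Phi_t(S,z)=f(S)+\sum_um_u\big(1-Q_t(z_u)\big). \tag{11}
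$$

Let $b$ be the proposal, $D\subseteq b$ the kept edges, and $z'$ the new budgets. Put $A'_\theta=\{u:1-Q_{t+1}(z'_u)\ge\theta\}$. Then $A'_\theta\subseteq A_\theta$, so submodularity gives

$$
\Phi_{t+1}(S\cup D,z')\ \ge\ \int_0^1g_S(A'_\theta)\,d\theta+\int_0^1\mathbb E_O\,f(D\mid S\cup O_{A_\theta})\,d\theta. \tag{12}
$$

**The first integral.** Each item is used by $b$ with probability at most $\beta$. By Lemma 5, the first integral has expectation at least

$$
f(S)+\sum_um_u\Big(w_u-\beta\big[Q_{t+1}(z_u-a_u)-Q_{t+1}(z_u)\big]\Big). \tag{13}
$$

**The second integral.** Fix $\theta$ and $O$, and put $Y=S\cup O_{A_\theta}$. Let $O'$ be an independent copy of $O$. The second part of Lemma 5, followed by (2), gives

$$
\mathbb E\,f(D\mid Y)\ge\int_0^1\mathbb E\,f(b_{C_\alpha}\mid Y)\,d\alpha\ge\frac1T\int_0^1\mathbb E\,f(O'_{C_\alpha}\mid Y)\,d\alpha .
$$

By monotonicity, $f(O'_{C_\alpha}\mid Y)\ge\max\{0,\ f(S\cup O'_{C_\alpha})-f(Y)\}$. Its expectation over $O$ and $O'$ is therefore at least

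$$
\max\{0,\ g_S(C_\alpha)-g_S(A_\theta)\}=\sum_{u\in C_\alpha\setminus A_\theta}m_u .
$$

The equality holds because both sets are prefixes. Integrating over $\alpha$ and $\theta$, the second integral in (12) has expectation at least

$$
\frac1T\sum_um_ua_u(1-w_u)=\sum_um_u\,\frac{a_u}T\,Q_{t+1}(z_u). \tag{14}
$$

In the sum of (13) and (14), the coefficient of $m_u$ is

$$
1-\big(1-\beta-\tfrac{a_u}T\big)Q_{t+1}(z_u)-\beta Q_{t+1}(z_u-a_u)=1-Q_t(z_u).
$$

Comparing with (11) gives $\mathbb E\,\Phi_{t+1}(S\cup D,z')\ge\Phi_t(S,z)$. $\square$

### A.6 Proof of Theorem 2

**Step 1: the synchronized process is a lower bound.** Fix a regular strategy and any guides. Let $\Gamma_t(S,z)$ be the expected final value of the independent process started in round $t$, with edge set $S$ and all budgets equal to $z$.

Put $a=a_t(z)$. Let $H(S,A)$ be the expected final value from round $t+1$, when items in $A$ have budget $z$ and the others have budget $z-a$.

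Fix all later proposals, and a uniform threshold for each later proposed edge. Keep an edge when its stake exceeds its threshold. By regularity, raising an item's budget cannot lower any of its later stakes, and it affects no other item. Hence

$$
H(S,A)=\mathbb E\,f(S\cup Y\cup Y'_A),
$$

where $Y\subseteq Y'$ are the sets of edges kept later when all budgets are $z-a$ and $z$, respectively. In particular, $H(S,\cdot)$ is monotone and submodular. Also, for all $D$ and $A$,

$$
H(S\cup D,A)-H(S,A)\ \ge\ H(S\cup D,U)-H(S,U)\ \ge\ 0. \tag{15}
$$

Now let $A$ be the set of items not used by the proposal in round $t$, and let $D$ be the kept edges. Each item lies in $A$ with probability at least $1-\beta$. By Lemma 5,

$$
\mathbb E\,H(S,A)\ge\beta H(S,\emptyset)+(1-\beta)H(S,U).
$$

Add the expectation of (15), retaining only a $1-\beta$ fraction of its middle expression. This gives

$$
\Gamma_t(S,z)=\mathbb E\,H(S\cup D,A)\ \ge\ \beta\,\Gamma_{t+1}(S,z-a)+(1-\beta)\,\mathbb E\,\Gamma_{t+1}(S\cup D,z).
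$$

The right side is one step of the synchronized process. By backward induction, $\Gamma_1(\emptyset,B)\ge\mathbb E\,f(S_{T+1})$.

**Step 2: the value of the synchronized process.** Suppose first that the weights $\omega_t$ are exact. Define

$$
\Lambda_t=\mathbb E\big[P_t(z_t)\,(\mathrm{OPT}^+-f(S_t))\big],
$$

and write $a=a_t(z_t)$. By Lemma 5, keeping each edge of $b$ with probability $a$ gains at least $a\,f(b\mid S_t)$ in expectation. Thus

$$
\Lambda_{t+1}\le\mathbb E\Big[\big(\beta P_{t+1}(z_t-a)+(1-\beta)P_{t+1}(z_t)\big)\big(\mathrm{OPT}^+-f(S_t)\big)\Big]-(1-\beta)\,\mathbb E_{\mu_t}\omega_t(b).
$$

By the choice of $\mu_t$, inequality (2) and monotonicity,

$$
\mathbb E_{\mu_t}\omega_t(b)\ge\mathbb E_{\mu^*}\omega_t(b)\ge\mathbb E\Big[\tfrac aT\,P_{t+1}(z_t)\big(\mathrm{OPT}^+-f(S_t)\big)\Big].
$$

Together with (5), this shows $\Lambda_{t+1}\le\Lambda_t$. Therefore $\mathbb E\,f(S_{T+1})\ge(1-P_1(B))\,\mathrm{OPT}^+$.

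**Step 3: sampling.** Each $\omega_t(b)$ is the mean of a random variable in $[0,f(b)]$. By Hoeffding's inequality, polynomially many fresh samples per round estimate every $\omega_t(b)$ to within $\epsilon f(b)/T$, except with total probability $\epsilon$.

Every guide $\mu$ has $\mathbb E_\mu f(b)\le\mathrm{OPT}^+$, because $T$ independent draws from $\mu$ form a plan. So accurate estimates cost at most $2\epsilon\,\mathrm{OPT}^+/T$ per round in Step 2. The total loss is at most $3\epsilon\,\mathrm{OPT}^+$. Apply Lemma 3 and rescale $\epsilon$. $\square$

### A.7 Proof of Theorem 3

**The instances.** We use small parameters $\epsilon,q>0$ and a large integer $n$. The items are $U=\mathbb Z_T^n$. For a *label* $\ell\in[n]$ and $i\in\mathbb Z_T$, the *block* $(\ell,i)$ is the set of items $u$ with $u_\ell\in\{i,\dots,i+B-1\}$.

For $c\in U$, let $\mathcal N(c)$ be obtained by redrawing each coordinate of $c$ uniformly, independently with probability $\epsilon$. Let $\mathbf 1_L$ be the indicator vector of $L\subseteq[n]$.

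Each type has a set $L$ of labels. In each instance, we draw $c\in U$ uniformly and then mark edges as described below. The objective $f(S)$ is the probability that $S$ contains a marked edge.

- **(a)** Here $B=1$. A type is a set $L\subseteq[n]$ containing each label independently with probability $q$. It has one edge to every item. Its nonempty slates are the sets of edges leading into a single block $(\ell,i)$ with $\ell\in L$. Independently for each type $L$, mark its edge to $\mathcal N(c+\mathbf 1_L)$.

- **(b)** The types are as in (a). For each $\ell\in L$, each $i$, and each item of the block $(\ell,i)$, type $L$ has a separate edge to that item, with *tag* $(\ell,i)$. A slate is a set of edges with a common tag. Independently for each $\ell$, draw $j\in[B]$ uniformly, and mark all edges with tag $(\ell,c_\ell+1)$ at the item $\mathcal N(c+j\mathbf 1_{\{\ell\}})$.

- **(c)** A type is a uniform pair $(\ell,i)$, with $L=\{\ell\}$, and $q=1/n$. It has one edge with tag $(\ell,i)$ to each item of the block $(\ell,i)$. Every set of these edges is a slate, so $\eta=BT^{n-1}$. Edges are marked as in (b).

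In all three instances, a fixed label belongs to a random type with probability $q$. For large $n$, we have $Tp_v\le1$ for every type $v$.

**The offline value.** In (a) and (b), some label $\ell$ belongs to all $T$ arrivals with probability $1-(1-q^T)^n$. In that case, give arrival $t$ the whole block $(\ell,t)$. Every item is used exactly $B$ times. The slate of round $t\equiv c_\ell+1$ contains a marked edge unless the relevant noise redraws coordinate $\ell$. Hence

$$
\mathbb E[\mathrm{OPT}]\ge(1-\epsilon)\big(1-(1-q^T)^n\big). \tag{16}
$$

In (c), draw $\ell$ uniformly and let $v_t=(\ell,t)$, with all its edges. This is a plan of value at least $1-\epsilon$.

**Describing an online algorithm.** The instance is fixed, so we may assume that the algorithm is deterministic. Let $L_t$ be the label set of arrival $t$, and let $A_t$ be the set of items used in round $t$. If $A_t\ne\emptyset$, let $(\ell_t,i_t)$ be a block containing it with $\ell_t\in L_t$. In (b) and (c), take the tag of the slate.

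Given the arrivals, define two functions of $c$:

$$
g_t(c)=\Pr[\mathcal N(c)\in A_t],\qquad h_t(c)=\Pr[\mathcal M_t\text{ contains a marked edge}\mid c].
$$

The capacities give $\sum_tg_t\le B$ pointwise. Put

$$
z_t=B-\sum_{r<t}g_r,\qquad s_t=\prod_{r<t}(1-h_r),\qquad\Psi_t=\mathbb E_c\big[s_t\,Q_t(z_t)\big].
$$

With probability at least $1-T^2q$, no label $\ell_r$ belongs to a later set $L_t$. In that case, the events that the slates $\mathcal M_t$ contain marked edges are independent given $c$. Hence

$$
\mathbb E[f(\mathcal M)]\le1-\mathbb E\,\Psi_{T+1}+T^2q. \tag{17}
$$

Since $\Psi_1=1-\gamma(T,B)$, it remains to show that $\mathbb E\,\Psi_t$ barely decreases. If $A_t=\emptyset$, then $\Psi_{t+1}\ge\Psi_t$ by Lemma 1. So fix a round with $A_t\neq\emptyset$, and drop the subscript $t$ from $g,h,s,z,L,\ell,i$.

**Three properties of a round.** Let $\xi(c)$ indicate that $c$ lies in the block $(\ell,i)$. Let $E_L$ denote averaging over the coordinates in $L$. We use the total influence $\mathbf I(\cdot)$, defined before Lemma 6. By the marking rules,

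$$
h(c)=g(c+\mathbf 1_L)\ \text{ in (a)},\qquad
h(c)=\frac{\mathbf 1[c_\ell=i-1]}B\sum_{j=1}^Bg(c+j\mathbf 1_{\{\ell\}})\ \text{ in (b) and (c)}.
$$

These formulas have the following consequences.

1. *We have $g\le\epsilon$ where $\xi=0$, and $gh\le\epsilon$ everywhere.* A point outside the block enters it only if coordinate $\ell$ is redrawn. Where $\xi=1$, we have $h\le\epsilon$ in (a), and $h=0$ in (b) and (c) because $B<T$.

2. *We have $E_L\xi=\beta$ and $E_Lh\le E_Lg/B$.* In (a), $h$ is a translate of $g$ along coordinates in $L$. In (b) and (c), average over coordinate $\ell$ first.

3. *We have $\mathbf I(g),\mathbf I(h)\le K:=1+1/\epsilon$.* Lemma 6 gives $\mathbf I(g)\le1/\epsilon$, and translation preserves influences. In (b) and (c), $h$ is obtained from $g$ by a linear $L^2$-contraction acting only on coordinate $\ell$. This increases no other influence, and coordinate $\ell$ has influence at most $1$.

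**The past hardly depends on the new labels.** Let

$$
\varphi=s\,Q_{t+1}(z),\qquad\psi=s\,Q_t(z).
$$

These functions of $c$ take values in $[0,1]$ and are determined before round $t$. By Lemma 1, each is a function of the $2(t-1)$ numbers $g_r(c),h_r(c)$ with $r<t$, and is $1$-Lipschitz in their $\ell_1$-norm. Property 3 and the Cauchy–Schwarz inequality give $\mathbf I(\varphi),\mathbf I(\psi)\le4T^2K$.

The set $L=L_t$ is independent of the past and contains each label with probability $q$. Averaging over all values of $L$, whatever the algorithm does in round $t$, Lemma 6 gives

$$
\mathbb E\,\|\varphi-E_L\varphi\|_1\le\sigma,\qquad\mathbb E\,\|\psi-E_L\psi\|_1\le\sigma,\qquad\text{where }\sigma=2T\sqrt{qK}. \tag{18}
$$

**One round of the game.** Write $Q=Q_{t+1}$. For every $c$, the number $g(c)$ is a feasible stake at budget $z(c)$. So (3) gives

$$
Q(z-g)-Q(z)-\frac gBQ(z)\ \ge\ \frac{Q_t(z)-Q(z)}\beta .
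$$

Where $\xi=0$, the left side is also at least $-\epsilon$, by property 1 and the monotonicity of $Q$. Thus it is always at least $\frac\xi\beta\big(Q_t(z)-Q(z)\big)-\epsilon$.

By the Lipschitz bound and $gh\le\epsilon$, we also have $(1-h)Q(z-g)\ge Q(z-g)-hQ(z)-\epsilon$. Combining the two bounds and multiplying by $s$ gives

$$
s(1-h)\,Q(z-g)\ \ge\ \psi+\Big(\frac\xi\beta-1\Big)(\psi-\varphi)+\Big(\frac gB-h\Big)\varphi-2\epsilon. \tag{19}
$$

Average (19) over $c$. The left side becomes $\Psi_{t+1}$, and the first term on the right becomes $\Psi_t$.

In the two middle terms, replace $\varphi$ and $\psi$ by $E_L\varphi$ and $E_L\psi$. By property 2, the first of these terms then has mean zero and the second has nonnegative mean. Since $|\xi/\beta-1|\le T$ and $|g/B-h|\le1$, the replacement costs at most

$$
(T+1)\,\|\varphi-E_L\varphi\|_1+T\,\|\psi-E_L\psi\|_1 .
$$

Taking expectations over the arrivals and using (18), we get $\mathbb E\,\Psi_{t+1}\ge\mathbb E\,\Psi_t-2\epsilon-3T\sigma$. Summing over $t$ and applying (17) yields

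$$
\mathbb E[f(\mathcal M)]\ \le\ \gamma(T,B)+2\epsilon T+6T^3\sqrt{qK}+T^2q .
$$

Choose $\epsilon$ small, then $q$ small, and in (a) and (b) choose $n$ large enough for (16) to be at least $1-\zeta$. In (c), making $q=1/n$ small is the same as making $n$ large. $\square$

### A.8 Technical Lemmas

Both lemmas are standard. See Lovász (1983) for the first and O'Donnell (2014, Chapter 8) for the second.

**Lemma 5.** *Let $g$ be submodular on $[k]$, with $g(\emptyset)$ arbitrary, and let $m_j=g([j])-g([j-1])$. Then $g(A)\ge g(\emptyset)+\sum_{j\in A}m_j$ for every $A$, with equality when $A$ is a prefix. If a random set $A$ contains each $j$ with probability $x_j$, then*

$$
\mathbb E\,g(A)\ge\int_0^1g(\{j:x_j\ge\theta\})\,d\theta .
$$

*Proof.* Add the elements of $A$ in increasing order. By submodularity, element $j$ contributes at least $m_j$, and it contributes exactly $m_j$ if $A$ is a prefix. For the second claim, order the elements by nonincreasing $x_j$. The integral then equals $g(\emptyset)+\sum_jx_jm_j$, and the first claim applies. $\square$

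For $\varphi:\mathbb Z_T^n\to\mathbb R$, with norms taken under the uniform measure, define

$$
\mathrm{Inf}_\ell(\varphi)=\|\varphi-E_{\{\ell\}}\varphi\|_2^2,\qquad\mathbf I(\varphi)=\sum_\ell\mathrm{Inf}_\ell(\varphi).
$$

Equivalently, $\mathrm{Inf}_\ell(\varphi)$ is half the expected squared change in $\varphi$ when coordinate $\ell$ is redrawn.

**Lemma 6.** *For every $L\subseteq[n]$, we have $\|\varphi-E_L\varphi\|_2^2\le\sum_{\ell\in L}\mathrm{Inf}_\ell(\varphi)$. For every $A\subseteq\mathbb Z_T^n$, the function $g(c)=\Pr[\mathcal N(c)\in A]$ has $\mathbf I(g)\le1/\epsilon$.*

*Proof.* Let $\varphi=\sum_{J\subseteq[n]}\varphi_J$ be the orthogonal Efron–Stein decomposition. Then

$$
\|\varphi-E_L\varphi\|_2^2=\sum_{J\cap L\ne\emptyset}\|\varphi_J\|_2^2,\qquad\mathrm{Inf}_\ell(\varphi)=\sum_{J\ni\ell}\|\varphi_J\|_2^2 .
$$

This proves the first claim. The noise multiplies the component indexed by $J$ by $(1-\epsilon)^{|J|}$, and the indicator of $A$ has norm at most $1$. Hence $\mathbf I(g)\le\max_{k\ge0}k(1-\epsilon)^{2k}\le1/\epsilon$. $\square$
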